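# Matching the Multicommodity Flow Bound for Graph Bisection in Almost Quadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The VarMC-bound is a multicommodity flow lower bound on the bisection width of a graph with $n$ nodes and $m$ edges. Sellmann, Sensen, and Timajev reach it up to a factor $1-\epsilon$ in time $O^*(m^2/\epsilon^2)$, and the best later flow algorithm needs time $m^{1+o(1)}n/\epsilon$. We give a randomized algorithm that runs in time $n^2(\epsilon^{-1}\log n)^{O(\log\log n)}$ and, with high probability, returns a lower bound on the bisection width that is at least $1-\epsilon$ times the VarMC-bound. For fixed $\epsilon$, this is almost linear on dense graphs and a polynomial improvement whenever $m\ge n^{1+\Omega(1)}$. The algorithm computes no flow, and its bound can exceed the VarMC-bound by a factor $\Omega(\log n)$. On connected graphs with polynomially bounded data, the result extends to arbitrary single-source commodities.

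## 1 Introduction

The graph bisection problem asks for a division of the nodes of an undirected graph into two halves such that the edges between them have minimum total capacity. This minimum is the bisection width. Exact solvers for this NP-hard problem depend on lower bounds that are both strong and cheap, since one has to be computed at every node of a branch&bound tree.

In [19], Sensen introduced the *VarMC-bound*, in which every node sends a commodity of variable volume to all other nodes. In [18], Sellmann, Sensen, and Timajev extended the flow algorithms of [9, 10] to such commodities. Their main theorem states that an $\epsilon$-approximate VarMC-bound can be computed in time $O^*(m^2/\epsilon^2)$, where $O^*$ hides logarithmic factors.

Faster flow algorithms have been found since, among others by Mądry [15] and Sherman [22]. The best one for this problem that we know of is due to Chen, Graur, and Sidford [6]; see also the recent work of Kolmogorov [13]. It handles $K$ commodities with polynomially bounded data in time $m^{1+o(1)}K/\epsilon$. The VarMC-bound has $K=n$, so the time is still cubic on dense graphs. The algorithms of Haeupler et al. [11] avoid the factor $K$, but lose at least a large constant factor in the bound.

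The usual remedy for dense graphs is cut sparsification [5], but it does not preserve flow bounds. A sparsifier of the complete graph with maximum degree $o(n)$ loses a factor of almost two, because nearly every demand must then travel over at least two edges. The fast semidefinite methods of [2, 3, 20] approximate the sparsest cut within $O(\sqrt{\log n})$, which does not guarantee a bound close to the flow bound of the given graph.

We use the fact that a branch&bound algorithm can prune with any number between the flow bound and the bisection width. We show how to compute, with high probability, a number $B$ with
$$(1-\epsilon)\cdot\text{VarMC-bound}\;\le\; B\;\le\;\text{bisection width}$$
in time $n^2(\epsilon^{-1}\log n)^{O(\log\log n)}$. For every fixed $\delta>0$, the time can also be made $n^{2+\delta}\operatorname{poly}(1/\epsilon)$. Fast matrix multiplication is not used.

The result has three limitations. Both inequalities hold only with high probability. The algorithm gives neither a flow nor an estimate of the flow value that is accurate from both sides. Finally, the dependence on $\epsilon$ is worse than in [6, 18], and no time is gained when $m=O(n)$.

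We work in the matrix multiplicative weights framework of Arora and Kale [3], with a congestion approximator as a preconditioner, as in the flow algorithms of [12, 21]. The main new step is a search for violated triangle inequalities. It inspects only $n^{2+o(1)}$ of the $n^3$ triples for fixed $\epsilon$, and yet accounts for every path in the graph. It combines the superclustering technique of Elkin and Peleg [8] (see also [23]) with random sampling of constraints in the spirit of Clarkson [7].

In Section 2, we define the bounds to be compared. Section 3 contains the algorithm and its analysis. In Section 4, we derive the consequences for graph bisection.

## 2 Bounds on Graph Bisection

Let $G=(V,E)$ be a connected simple graph with $n\ge4$ nodes and positive capacities $u$. As in [18], there are $K\ge 1$ commodities. Commodity $k$ has a source $s^k$ and demands $d^k_i\ge0$ at the other nodes, not all zero. The demands are scaled so that all cost coefficients are 1. We denote the total number of positive demands by $Z$.

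A *pair function* assigns a real number to every unordered pair of distinct nodes, and zero to the pairs $(x,x)$. We write $f\cdot D=\sum_{\{x,y\}}f(x,y)D(x,y)$. We regard $u$ as a pair function supported on $E$, and $d^k$ as a pair function with value $d^k_i$ on $\{s^k,i\}$. For $S\subseteq V$, the cut metric $\delta_S$ is 1 on the pairs separated by $S$ and 0 elsewhere.

Let $F$ be the maximum of $\sum_k\lambda^k$ over all $\lambda\ge0$ such that the demands $\lambda^kd^k$ can be routed simultaneously within the capacities. By LP-duality,
$$F=\min\{u\cdot l \;:\; l\ge0,\ \ d^k\cdot \mathrm{dist}_l\ge1\ \text{ for all }k\},$$
where $\mathrm{dist}_l$ is the shortest path distance under the edge lengths $l$.

Call $S$ *admissible* if $d^k\cdot\delta_S\ge1$ for all $k$. Let $\mathrm{OPT}$ be the least capacity $u\cdot\delta_S$ of an admissible set, or $\infty$ if there is none. In the VarMC instance, every node is a source with demand $1/\lfloor n/2\rfloor$ at every other node. The admissible sets are then exactly the bisections, $\mathrm{OPT}$ is the bisection width, and $F$ is the VarMC-bound.

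We compete against a stronger bound. A pair function $D$ is *squared Euclidean* if the nodes can be mapped to Euclidean space so that $D$ gives the squared distances. In this case $\sqrt D$ satisfies the triangle inequality. Set
$$R=\min\{u\cdot l \;:\; l\ge0,\ \ D\text{ squared Euclidean},\ \ D\le \mathrm{dist}_l,\ \ d^k\cdot D\ge1\ \text{ for all }k\}.$$
This is a relaxation of the kind studied by Arora, Rao, and Vazirani [4], with the triangle inequalities replaced by inequalities along the paths of $G$.

**Lemma 1.** *We have $F\le R\le \mathrm{OPT}$. For the VarMC instance, also $R\ge n\mu_2/4$, where $\mu_2$ is the second smallest eigenvalue of the Laplacian of $G$.*

*Proof.* If $(D,l)$ is feasible for $R$, then $l$ is feasible for $F$. If $S$ is admissible, then $D=\delta_S$ together with its restriction $l$ to $E$ is feasible for $R$.

In the VarMC instance with even $n$, adding the $n$ demand constraints gives $\sum_{\{x,y\}}D(x,y)\ge n^2/4$. The variational characterization of $\mu_2$ gives $u\cdot l\ge u\cdot D\ge(\mu_2/n)\sum_{\{x,y\}}D(x,y)$, and the last claim follows. That claim is thus restricted to even $n$. For odd $n$, the same argument gives only $R\ge\lfloor n/2\rfloor\mu_2/2$. ∎

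## 3 Computation of the Bound

Throughout this section, capacities lie in $[1,U]$ and positive demands in $[1/U,U]$, where $U=n^{O(1)}$. Arithmetic operations on reals have unit cost, and $\log$ is binary. We fix $0<\epsilon<1$ and an integer $1\le\kappa\le\lceil\log\log n\rceil$, and we set
$$\Lambda=\epsilon^{-1}\log n,\qquad \nu=1/(2^\kappa-1).$$

### 3.1 The Matrix Formulation

We use the hierarchical decomposition of Räcke, Shah, and Täubig [17], with the running time obtained by Peng [16]. Another construction is given in [14]. Write $c_C=u\cdot\delta_C$.

**Fact 1.** *In time $O^*(m)$ one can compute a laminar family $\mathcal C$ of nonempty proper subsets of $V$ with the following properties, with probability at least $1-n^{-2}$. It contains all singletons, and every node lies in at most $h=O(\log n)$ of its sets. Every vector $g\in\mathbb R^V$ with sum zero and $|\sum_{x\in C}g_x|\le c_C$ for all $C\in\mathcal C$ is the supply vector of a single-commodity flow in $G$ within the capacities $\alpha u$, where $1\le\alpha=(\log n)^{O(1)}$.*

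Note that $|\mathcal C|\le2n$ and $c_C\ge1$. For a pair function $w\ge0$, let
$$\mathrm{cong}(w)=\max_{C\in\mathcal C}\ (w\cdot\delta_C)/c_C.$$
In particular, $\mathrm{cong}(u)=1$. For a node $x$, let $v_x\in\mathbb R^{\mathcal C}$ have entry $c_C^{-1/2}$ if $x\in C$, and 0 otherwise. With every pair function $f$ we associate the matrix
$$L(f)=\sum_{\{x,y\}}f(x,y)\,(v_x-v_y)(v_x-v_y)^T .$$

**Lemma 2.**

*a) For every pair function $f$, the spectral norm satisfies $\|L(f)\|\le 2h\,\mathrm{cong}(|f|)$.*

*b) For every nonempty $S\subsetneq V$ there is a vector $z$ with $\|z\|^2\le\alpha\,(u\cdot\delta_S)$ such that $z^TL(f)z=f\cdot\delta_S$ for all $f$.*

*Proof.* a) At most $2h$ sets separate two nodes $x,y$. By the Cauchy–Schwarz inequality, every vector $z$ satisfies
$$\langle z,v_x-v_y\rangle^2\le2h\sum_C\delta_C(x,y)\,z_C^2/c_C.$$
Multiply by $|f(x,y)|$ and sum over all pairs.

b) Consider the inclusion tree on $\mathcal C\cup\{V\}$, and give the edge from $C$ to its parent $C'$ the capacity $c_C$. The leaves are the nodes of $G$. Take a maximum flow in this tree from $S$ to $V\setminus S$, and let $\mu$ be its value. Its supply vector satisfies the condition of Fact 1, so $\mu\le\alpha\,(u\cdot\delta_S)$.

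Let $o$ be the 0/1 indicator of the source side of a corresponding minimum cut in the tree, and put $z_C=\sqrt{c_C}\,(o(C)-o(C'))$. Then $\|z\|^2=\mu$. Moreover, $\langle z,v_x\rangle$ telescopes to $o(\{x\})-o(V)$, so $\langle z,v_x-v_y\rangle^2=\delta_S(x,y)$. ∎

A *triangle* is an ordered triple $(a,x,y)$ of distinct nodes. We identify it with the pair function that is $+1$ on $\{a,y\}$ and $-1$ on $\{a,x\}$ and $\{x,y\}$. Its product with $D$ is its *violation*
$$D(a,y)-D(a,x)-D(x,y).$$
A *packing* is a nonnegative combination $t$ of triangles. Since cut metrics satisfy the triangle inequality, $t\cdot\delta_S\le0$ for every $S$. From now on, let $\eta=\epsilon/(8\alpha)$.

**Lemma 3.** *Let $f=u+t-\sum_k\lambda^kd^k$, where $t$ is a packing, $\lambda\ge0$, and $\sum_k\lambda^k=b$. If $L(f)\succeq-4\eta I$, then $\mathrm{OPT}\ge b/(1+\epsilon/2)$.*

*Proof.* Let $S$ be admissible, and take $z$ from Lemma 2b. Then
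$$u\cdot\delta_S-b\ \ge\ f\cdot\delta_S\ =\ z^TL(f)z\ \ge\ -4\eta\alpha\,(u\cdot\delta_S)\ =\ -\tfrac{\epsilon}{2}\,(u\cdot\delta_S).\qquad∎$$

### 3.2 The Algorithm

The algorithm in Figure 1 tries a sequence of values $b$. For each of them, it searches for a function $f$ as in Lemma 3, which it obtains as an average over $T$ rounds. The parameters are
$$\beta=\frac{\eta}{2\omega^2},\qquad T=\left\lceil\frac{4\omega^2\ln (2n)}{\eta^2}\right\rceil,\qquad \chi=\frac{\eta}{\omega},$$
where $1\le\omega=\Lambda^{O(\kappa)}$ is fixed in Section 3.5. Given the functions $f_1,\dots,f_{j-1}$ of the earlier rounds, we define
$$W_j=\frac{\exp(-\beta\sum_{i<j}L(f_i))}{\operatorname{tr}\exp(-\beta\sum_{i<j}L(f_i))},\qquad D_j(x,y)=(v_x-v_y)^TW_j(v_x-v_y).$$
Thus $f\cdot D_j=\operatorname{tr}(L(f)W_j)$ for every $f$. The matrices $W_j$ are never computed.

```
1: compute the family of Fact 1
2: for all b = (1+ε/2)^i/(nU), i = 0,1,..., with b ≤ n²U² do
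3:    for j = 1,...,T do
4:       compute a squared Euclidean D with |D − D_j| ≤ χ D_j    (Lemma 8)
5:       compute a packing t for D                               (Lemma 4)
6:       Γ ← u·D + t·D + η
7:       compute volumes λ, or reject b and go to the next b     (Lemma 7)
8:       f_j ← u + t − Σ_k λ^k d^k
9: return B = b/(1+ε/2) for the largest b not rejected (0 if there is none)
```

**Fig. 1.** The algorithm.

**Theorem 1.** *Let $G$ be connected, with capacities in $[1,U]$ and positive demands in $[1/U,U]$, where $U=n^{O(1)}$. Let $0<\epsilon<1$, and let $1\le\kappa\le\lceil\log\log n\rceil$ be an integer. In time*
$$\bigl(n^{2+1/(2^\kappa-1)}+Z\bigr)\,(\epsilon^{-1}\log n)^{O(\kappa)}$$
*one can compute a number $B$ such that, with probability at least $1-1/n$,*
$$(1-\epsilon)F\ \le\ (1-\epsilon)R\ \le\ B\ \le\ \mathrm{OPT}.$$

We prove the theorem by treating Lines 5, 7, and 4 in turn.

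### 3.3 Packing Triangles

Call a squared Euclidean $D$ *tame* if $w\cdot D\le4h\,\mathrm{cong}(w)$ for all $w\ge0$. A tame $D$ satisfies $u\cdot D\le4h$, and $D(x,y)\le4h$ for all $x,y$. By Lemma 2a, every squared Euclidean $D\le2D_j$ is tame. Let $\zeta$ be a failure probability with $\ln(1/\zeta)\le\Lambda^{O(1)}$.

The next lemma finds enough violation to pay for lengthening the edges of $G$ until no path is shorter than the $D$-distance of its ends.

**Lemma 4.** *Given a tame $D$ as a table, one can compute in time $n^{2+\nu}\Lambda^{O(\kappa)}$ a packing $t$ with $t\cdot D\ge0$ and $\mathrm{cong}(|t|)\le\Lambda^{O(\kappa)}$. With probability at least $1-\zeta$, there are lengths $l\ge0$ such that*
$$D\le \mathrm{dist}_l\qquad\text{and}\qquad u\cdot l\le u\cdot D+t\cdot D+\eta .$$

Let $r^*=\eta/(8\sum_eu_e)$, and let $J=O(\log(n/\eta))$ be the least integer with $2^Jr^*\ge4h$. Set
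$$\gamma=\frac{\eta}{3000\,h\kappa J},\qquad \sigma=4\gamma^{-2\kappa},\qquad \rho=6h\sigma,\qquad \xi=\frac{\eta}{768\,hJ\sigma^2}.$$
We compute a separate packing for each *scale* $r=2^jr^*$, $1\le j\le J$, and let $t$ be their sum. Fix a scale $r$, and put
$$r_i=\gamma^{2(\kappa-i)}\,r/4\quad(0\le i\le\kappa),\qquad \theta=r_0=r/\sigma .$$

**Clusters.** Following [8], we build disjoint clusters on each level $i=0,\dots,\kappa$. Every cluster has a center, and $P_i$ denotes the set of centers on level $i$. On level 0, every node is a cluster by itself.

For $i<\kappa$, call $p,q\in P_i$ *neighbors* if $D(p,q)\le4r_{i+1}$, where $p=q$ is allowed. Call $p$ *popular* if it has more than $n^{2^i\nu}$ neighbors. Choose $P_{i+1}$ greedily as a maximal set of popular centers with pairwise disjoint sets of neighbors. Assign each center of $P_{i+1}$ to itself, and each other popular center to a center of $P_{i+1}$ with which it shares a neighbor. The cluster of $q\in P_{i+1}$ is the union of the level-$i$ clusters whose centers are assigned to $q$. A *link* of level $i$ is an ordered pair $(p,q)$ of neighbors in which $p$ is not popular.

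This takes time $O(\kappa n^2)$. Every node of a level-$i$ cluster has $\sqrt D$-distance at most $5\sqrt{r_i}$ from its center. This follows by induction from $4\sqrt{r_{i+1}}+5\sqrt{r_i}\le5\sqrt{r_{i+1}}$. Hence
$$D(x,y)\le100\,r_i\quad\text{for }x,y\text{ in the same level-}i\text{ cluster.}\tag{1}$$

The disjointness of the neighbor sets gives $|P_i|\le n^{1-(2^i-1)\nu}$. So every level has at most $n^{1+\nu}$ links. Also $|P_{\kappa-1}|\le n^{2^{\kappa-1}\nu}$, so no center on level $\kappa-1$ is popular, and level $\kappa$ has no clusters.

**Pushes.** A set $C\in\mathcal C$ *splits* a triangle if it contains one or two of its nodes. The *load* of $C$ is the total weight of the triangles of this scale that it splits. Initially all weights are zero. The set is *saturated* once its load is $\rho c_C$. For a node $a$, let
$$X_a=\{x:\ D(a,x)\le6r\text{ and no saturated set separates }a\text{ from }x\}.$$
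These sets only shrink over time.

A triangle $(a,x,y)$ is *available* if $x,y\in X_a$ and its violation is at least $\theta$. A triple with positive violation automatically consists of distinct nodes. To *push* an available triangle, we raise its weight until one of the sets that split it becomes saturated. Such sets exist, for instance $\{a\}$, and none of them was saturated before. Thus no load exceeds $\rho c_C$, and there are at most $2n$ pushes per scale.

An edge $\{x,y\}$ is *bad* if $(a,x,y)$ or $(a,y,x)$ is available for some $a$. We perform two steps.

1. For every node $a$ and every level $i<\kappa$, do the following.
   - (a) While some level-$i$ cluster contains $x,y\in X_a$ with $D(a,y)-D(a,x)\ge101r_i$, push $(a,x,y)$. This triangle is available by (1).
   - (b) Process every link $(p,q)$ of level $i$ as follows. Choose any $x,y\in X_a$ from the clusters of $p$ and $q$, respectively. If $(a,x,y)$ is available, push it and choose again. If it is not, or if no choice is possible, go to the next link.
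2. Repeat $\lceil 8(n+\ln(J/\zeta))/\xi\rceil$ times: draw an edge $e$ with probability $u_eD(e)/(u\cdot D)$, and if it is bad, push a triangle that makes it bad. Skip this step if $u\cdot D=0$.

Fix $a$. In time $O(n(h+\kappa))$ we can compute $X_a$, its intersections with all clusters, and the extreme values of $D(a,\cdot)$ on each intersection. We do so once for every $a$ and again after every push. Each link then costs constant time, apart from its pushes. An edge is tested in time $O(nh)$. All scales together therefore take time $n^{2+\nu}\Lambda^{O(\kappa)}$.

From here on, saturated sets, bad edges, and the sets $X_a$ refer to the state at the end of Step 2.

**Lemma 5.**

*a) Let $(p,q)$ be a link of level $i$. Let $x',y'\in X_a$ lie in the clusters of $p$ and $q$, respectively, with $D(x',y')\le r_{i+1}$. Then*
$$D(a,y')-D(a,x')\le D(x',y')+50\gamma\, r_{i+1}.$$

*b) With probability at least $1-\zeta/J$, the bad edges have total capacity at most $\eta/(8Jr)$.*

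*Proof.* a) Since $x'$ and $y'$ never left $X_a$, Step 1b finished this link with a pair $x,y$ that satisfies $D(a,y)-D(a,x)<D(x,y)+\theta$. At that time all four nodes were in $X_a$, and Step 1a had been completed. Hence
$$D(a,y')-D(a,x')\le D(x,y)+\theta+202r_i.$$
By (1) and $r_i=\gamma^2r_{i+1}$,
$$D(x,y)\le\bigl(\sqrt{D(x',y')}+20\sqrt{r_i}\bigr)^2\le D(x',y')+40\gamma r_{i+1}+400r_i.$$
The claim follows from $\theta\le r_i$ and $603r_i\le10\gamma r_{i+1}$.

b) If $(a,x,y)$ is available, then
$$\theta\le D(a,y)-D(a,x)\le2\sqrt{6r}\,\sqrt{D(x,y)}.$$
So every bad edge has $D(e)\ge r/(24\sigma^2)$. In particular, there is none if $u\cdot D=0$. If the bad edges have total drawing probability at most $\xi$, their capacity is at most $(24\sigma^2/r)\cdot\xi\cdot4h=\eta/(8Jr)$.

The set of bad edges only shrinks. If its probability exceeds $\xi$ at the end, then every draw had conditional probability more than $\xi$ of causing a push, although at most $2n$ pushes occurred. By coupling, this event is at most as likely as having no more than $2n$ successes in equally many independent trials with success probability $\xi$. The expected number of successes is at least $8(n+\ln(J/\zeta))$, so the Chernoff bound gives probability at most $\zeta/J$. ∎

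Call an edge *penalized* at scale $r$ if, at that scale, it is bad or its ends are separated by a saturated set. Define
$$l_0(e)=D(e)+r^*+\sum_{r\,:\ e\text{ is penalized at scale }r}r .$$
These lengths are needed only in the analysis. By the choice of $\gamma$,
$$(1+90\gamma\kappa)^J\le1+\eta/(16h)\le2.\tag{2}$$

**Lemma 6.** *Let $0\le j\le J$, and let $Q$ be a path from $a$ to $a'$ with $l_0(Q)<2^jr^*$. Then $D(a,a')\le(1+90\gamma\kappa)^j\,l_0(Q)$.*

*Proof.* We use induction on $j$. For $j=0$ the path has no edges. Let $j\ge1$ and $r=2^jr^*$. By induction we may assume $l_0(Q)\ge r/2$.

Define the *size* of a subpath $Q'$ as $|Q'|=(1+90\gamma\kappa)^{j-1}l_0(Q')$. If $l_0(Q')<r/2$, the induction hypothesis shows that the $D$-distance of its ends is at most $|Q'|$. The same holds for a single edge, by the definition of $l_0$.

Since $l_0(Q)<r$, no edge of $Q$ is penalized at scale $r$. So no saturated set separates two nodes of $Q$. Every prefix of $Q$ consists of at most two subpaths of $l_0$-length less than $r/2$ and at most one further edge. The triangle inequality for $\sqrt D$ and (2) give $D(a,x)\le3|Q|<6r$ for all nodes $x$ of $Q$. Hence all these nodes lie in $X_a$.

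Define the *rise* of a subpath from $x$ to $y$ as $D(a,y)-D(a,x)$. Rises add up under concatenation. No edge $e$ of $Q$ is bad, so its rise is at most $|e|+\theta$.

*Claim.* Let $0\le i\le\kappa$. If no node of the subpath $Q'$ lies in a level-$i$ cluster, then its rise is at most $(1+60\gamma i)|Q'|+60\gamma r_i$.

For $i=0$ there is no such subpath. Assume the claim for some $i<\kappa$, and let $Q'$ avoid all clusters of level $i+1$. Starting at its first node, take the longest subpath of size at most $r_{i+1}$, which may be a single node. Skip the next edge and repeat. This gives at most $1+|Q'|/r_{i+1}$ *pieces*, separated by single edges.

If a piece avoids all level-$i$ clusters, the claim for $i$ applies to it. Otherwise, let $x'$ and $y'$ be its first and last nodes in such clusters, and let $p$ and $q$ be the corresponding centers. The part from $x'$ to $y'$ has size at most $r_{i+1}<r/2$, so $D(x',y')$ is at most that size. Therefore
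$$\sqrt{D(p,q)}\le\sqrt{r_{i+1}}+10\sqrt{r_i}\le2\sqrt{r_{i+1}}.$$
The center $p$ is not popular, because $x'$ lies in no cluster of level $i+1$. So $(p,q)$ is a link, and Lemma 5a bounds the rise from $x'$ to $y'$. The rest of the piece consists of at most two edges and at most two subpaths that avoid all level-$i$ clusters.

In both cases, consider the piece together with the skipped edge after it, if there is one. Its rise exceeds $1+60\gamma i$ times its size by at most
$$50\gamma r_{i+1}+120\gamma r_i+3\theta\le60\gamma r_{i+1}.$$
Summing over the pieces proves the claim for $i+1$.

Level $\kappa$ has no clusters, so the claim for $i=\kappa$ applies to $Q$ itself. Since $r_\kappa=r/4\le|Q|/2$, we obtain
$$D(a,a')\le(1+60\gamma\kappa+30\gamma)|Q|\le(1+90\gamma\kappa)|Q|.\qquad∎$$

*Proof of Lemma 4.* The running time was shown above. Every pushed triangle is violated, so $t\cdot D\ge0$. A set that splits a triangle separates two of its three pairs, so $\mathrm{cong}(|t|)\le2J\rho=\Lambda^{O(\kappa)}$.

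Put $l=(1+\eta/(16h))\,l_0$. Lemma 6 and (2) cover all paths of $l_0$-length less than $2^Jr^*$. All other paths have length at least $4h\ge\max D$. Hence $D\le \mathrm{dist}_l$.

Let $t_r$ be the packing of scale $r$. Its total weight is at most $(t_r\cdot D)/\theta$, and each triangle is split by at most $3h$ sets. Consequently,
$$r\sum_{C\text{ saturated}}c_C\ \le\ \frac{3hr}{\rho\theta}\,(t_r\cdot D)\ =\ \frac{t_r\cdot D}{2}.$$
With probability at least $1-\zeta$, the bound of Lemma 5b holds at all scales. The bad edges and the terms $r^*$ then contribute at most $\eta/8$ each, and so
$$u\cdot l_0\le u\cdot D+\eta/4+(t\cdot D)/2.$$
Using $u\cdot D\le4h$, we conclude that $u\cdot l\le u\cdot D+\eta/4+\eta/2+t\cdot D$. ∎

### 3.4 Choosing the Sender Volumes

The volumes are chosen by the method of Garg and Könemann [10], with a scan over the commodities as in Fleischer [9]. The prices are placed on the sets of $\mathcal C$, so no shortest paths are needed.

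**Lemma 7.** *Let $D$ be squared Euclidean, let $b,\Gamma>0$, and put $H=\log(2n)+3(\Gamma+\eta)/\eta$. In time $O(hH(n^2+Z))$ one can either reject $b$ or find $\lambda\ge0$ with*
$$\sum_k\lambda^k=b,\qquad \sum_k\lambda^k\,(d^k\cdot D)\le\Gamma+\eta,\qquad \mathrm{cong}\Bigl(\sum_k\lambda^kd^k\Bigr)\le H .$$
*If some $l\ge 0$ satisfies $D\le \mathrm{dist}_l$ and $u\cdot l\le\Gamma$, then rejection implies $R<b$.*

*Proof.* Start with $\lambda=0$ and $\phi_C=1$ for all $C\in\mathcal C$. At any time, let $\Phi=\sum_C\phi_C$, let $\hat\Phi$ be the least power of two that is at least $\Phi$, and let
$$\pi=\frac{\eta}{\hat\Phi}\sum_C\frac{\phi_C}{c_C}\,\delta_C .$$
Then $u\cdot\pi\le\eta$. Call commodity $k$ *cheap* if $d^k\cdot(D+\pi)\le(\Gamma+\eta)/b$.

We scan the commodities in order. While the current commodity $k$ is cheap, we increase $\lambda^k$ by
$$\Delta=\min\Bigl\{b-\sum_{k'}\lambda^{k'},\ 1/\mathrm{cong}(d^k)\Bigr\}$$
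and multiply each $\phi_C$ by $1+\Delta\,(d^k\cdot\delta_C)/c_C$. We stop as soon as the volumes sum to $b$. We restart the scan whenever $\hat\Phi$ changes. If a scan reaches its end, we reject $b$.

During one scan $\pi$ only grows, so no commodity is cheap at the time of a rejection. As a nonnegative combination of cut metrics, $\pi$ is squared Euclidean and satisfies the triangle inequality. Thus $D+\pi$ is squared Euclidean, and for $l$ as in the statement,
$$D+\pi\le \mathrm{dist}_{l+\pi},\qquad u\cdot(l+\pi)\le\Gamma+\eta.$$
Dividing $D+\pi$ and $l+\pi$ by $\min_kd^k\cdot(D+\pi)>(\Gamma+\eta)/b$ shows that $R<b$.

Only cheap commodities are used, which gives the bound $\Gamma+\eta$. One increase adds
$$\Delta\,(d^k\cdot\pi)\,\hat\Phi/\eta\ \le\ \Phi\cdot\frac{2\Delta(\Gamma+\eta)}{b\eta}$$
to $\Phi$. Hence $\ln\Phi\le\ln(2n)+2(\Gamma+\eta)/\eta$, and so $\log\Phi\le H$ throughout. Since $1+s\ge2^s$ for $s\in[0,1]$, we have $\sum_k\lambda^k(d^k\cdot\delta_C)/c_C\le\log\phi_C\le H$ for every $C$.

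Every increase but the last doubles some $\phi_C$. So there are at most $2nH+1$ increases, and each costs $O(hn)$, including the renewed test of the commodity. There are at most $H+1$ scans, and the remaining tests cost $O(hZ)$ per scan. ∎

### 3.5 Implementation Details and Proof of Theorem 1

For Line 4 we use random projections, as in [3].

**Lemma 8.** *If $\|L(f_i)\|\le\omega$ for all $i<j$, then Line 4 can be carried out in time $n^2\Lambda^{O(\kappa)}$, with failure probability at most $\zeta$.*

*Proof.* The matrix $M=-\frac\beta2L(\sum_{i<j}f_i)$ can be written down in time $O(n^2h^2)$, and $\|M\|\le\tau:=\beta\omega T$. A Taylor polynomial $\mathcal P$ of degree $O(\tau+\log(1/\chi))$ approximates the exponential function on $[-\tau,\tau]$ with relative error at most $\chi/10$. So $\|\mathcal P(M)v\|$ is within a factor $1\pm\chi/10$ of $\|e^Mv\|$ for every vector $v$.

Let $\Pi$ be a normalized random sign matrix with $O(\chi^{-2}\log(n/\zeta))$ rows. By the Johnson–Lindenstrauss lemma [1], with probability at least $1-\zeta$ it preserves the squared norms of $O(n^2)$ given vectors within a factor $1\pm\chi/10$. We apply this to the vectors $\mathcal P(M)(v_x-v_y)$ and to the columns of $\mathcal P(M)$. Using the Frobenius norm, set
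$$D(x,y)=\|\Pi\,\mathcal P(M)(v_x-v_y)\|^2\,/\,\|\Pi\,\mathcal P(M)\|_{\mathrm F}^2 .$$
This function is squared Euclidean. Since $D_j(x,y)=\|e^M(v_x-v_y)\|^2/\|e^M\|_{\mathrm F}^2$, the two differ by a factor of at most $\bigl(\frac{1+\chi/10}{1-\chi/10}\bigr)^3\le1+\chi$. The matrix $\Pi\,\mathcal P(M)$ is obtained by $\Lambda^{O(\kappa)}$ matrix-vector products, and the table of $D$ in further time $n^2\Lambda^{O(\kappa)}$. ∎

*Proof of Theorem 1.* We first fix $\omega$. If $D$ is tame, then $t\cdot D\le4h\,\mathrm{cong}(|t|)\le8hJ\rho$, and hence $\Gamma\le4h+8hJ\rho+\eta$. Let $H_0$ be the value of $H$ in Lemma 7 for this upper bound, and set
$$\omega=2h(1+2J\rho+H_0)=\Lambda^{O(\kappa)}.$$
By Lemma 2a, a round with tame $D$ produces a function $f_j$ such that both $L(f_j)$ and $L(|f_j|)$ have norm at most $\omega$.

There are $O(\Lambda)$ values of $b$, and so at most $\Lambda^{O(\kappa)}$ rounds in total. This number does not depend on $\zeta$. We choose $1/\zeta$ as $4n$ times this number and use fresh random bits in every call. With probability at least $1-1/n$, Fact 1 and all calls of Lemmas 4 and 8 succeed. We assume this from now on. The running time then follows from Lemmas 4, 7, and 8. A run that exceeds this time is stopped and returns 0.

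*The bound is large enough.* Routing one commodity along a spanning tree shows $R\ge F\ge1/(nU)$. Taking $D$ and $l$ equal to $U$ on all pairs of distinct nodes shows $R\le n^2U^2$. So some tested $b$ satisfies $R/(1+\epsilon/2)\le b\le R$. By Lemmas 4 and 7 it is not rejected. Hence $B\ge R/(1+\epsilon/2)^2\ge(1-\epsilon)R$.

*The bound is valid.* Let $b$ be a value that is not rejected. In every round, Lemma 7 gives
$$f_j\cdot D\ \ge\ u\cdot D+t\cdot D-(\Gamma+\eta)\ =\ -2\eta .$$
Moreover, $|f_j\cdot D-f_j\cdot D_j|\le\chi\,(|f_j|\cdot D_j)\le\chi\omega=\eta$. Therefore $\operatorname{tr}(L(f_j)W_j)\ge-3\eta$.

The rest is the standard analysis of matrix multiplicative weights [3]. Let $\Psi_j=\operatorname{tr}\exp(-\beta\sum_{i<j}L(f_i))$. We use the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric matrices, together with $e^{-s}\le1-s+s^2$ for $|s|\le1$. They give
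$$\Psi_{j+1}\le\Psi_j\,(1+3\beta\eta+\beta^2\omega^2).$$
Let $\bar f$ be the average of $f_1,\dots,f_T$, and let $\mu$ be the least eigenvalue of $L(\bar f)$. From $\Psi_1\le2n$ and $\Psi_{T+1}\ge e^{-\beta T\mu}$ we get
$$\mu\ \ge\ -3\eta-\beta\omega^2-\frac{\ln(2n)}{\beta T}\ \ge\ -4\eta .$$
The function $\bar f$ has the form required in Lemma 3, so $b/(1+\epsilon/2)\le \mathrm{OPT}$. ∎

## 4 Bounds for a Branch&Bound Algorithm

For the VarMC-bound, the assumptions on the graph and its capacities can be dropped.

**Corollary 1.** *Let $G$ be a simple graph with arbitrary positive capacities, and let $0<\epsilon<1$. In time $n^2(\epsilon^{-1}\log n)^{O(\log\log n)}$ one can compute a number that, with probability at least $1-1/n$, lies between $1-\epsilon$ times the VarMC-bound and the bisection width. For every fixed $\delta>0$, the same is possible in time $n^{2+\delta}\operatorname{poly}(1/\epsilon)$.*

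*Proof.* If $G$ is disconnected, the VarMC-bound is 0. If $\epsilon<1/n$, the algorithm of [18] runs in time $\operatorname{poly}(1/\epsilon)$. So assume that neither is the case.

Let $u^*$ be the least capacity in a maximum spanning tree. A commodity of unit volume has total demand at most 2, so $F\ge u^*/2$. The cut defined by the lightest tree edge has capacity at most $n^2u^*$, and every commodity has demand at least $1/n$ across it. So $F\le n^3u^*$. An optimal flow on simple paths therefore puts at most $2n^3u^*$ on each edge, and lowering all larger capacities to this value does not change $F$.

Next, delete all edges of capacity less than $\epsilon u^*/(4n^3)$. The graph stays connected. Let $F'$ be its VarMC-bound. Take optimal dual lengths for $F'$, and reinsert the deleted edges with length $n$. Any distance that decreases is still at least $n$, which by itself satisfies the constraint of its source. The lengths thus remain feasible, and
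$$F\le F'+\epsilon u^*/4\le F'+\epsilon F/2.$$

Neither change increases the bisection width, and the ratio of any two capacities is now at most $8n^7$. We rescale the capacities and apply Theorem 1 with accuracy $\epsilon/2$ and $Z<n^2$. The choice $\kappa=\lceil\log\log n\rceil$ gives $n^\nu\le4$ and hence the first time bound. A constant $\kappa$ with $\nu<\delta$ gives the second. ∎

The bound of Theorem 1 can be much larger than the VarMC-bound. In a 3-regular graph with unit capacities, every node has average distance $\Omega(\log n)$ from the other nodes, so uniform lengths show that $F=O(n/\log n)$. If the graph is an expander and $\epsilon\le1/2$, then the eigenvalue estimate in Lemma 1 and Theorem 1 give $B=\Omega(n)$.

In the MVarMC formulation of [19], a source may also choose its demands freely. The *CutFlow* of a commodity is the least amount of its demand that crosses a bisection. Let $F^*$ be the largest sum of CutFlows over all collections of single-source commodities that can be routed simultaneously.

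**Corollary 2.** *For connected graphs with capacities in $[1,n^{O(1)}]$, Corollary 1 holds with $F^*$ in place of the VarMC-bound.*

*Proof.* For every node $s$ and every $A\subseteq V\setminus\{s\}$ with $|A|\ge\lceil n/2\rceil$, introduce a commodity with source $s$ and demand $1/(|A|-\lceil n/2\rceil+1)$ at each node of $A$. Every bisection is admissible for these commodities.

An arbitrary demand vector with source $s$ is a nonnegative combination of the indicator vectors of its nested level sets. The bisection that puts $s$ together with the $\lceil n/2\rceil-1$ nodes of largest demand minimizes the crossing demand for all these level sets at once. So CutFlow is additive over this decomposition, and the new instance has $F=F^*$.

The algorithm accesses the list of commodities only in Lemma 7. There we scan the $n$ sources instead. For each cardinality, the cheapest set $A$ for a source $s$ consists of the nodes nearest to $s$ under $D+\pi$. Sorting therefore finds a cheap commodity with source $s$, if there is one, in time $O(n\log n)$. Thus Theorem 1 holds with $Z$ replaced by $n^2$. ∎

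The subproblems of the search in [18] are covered as well. A join merges two nodes, and a split adds a commodity with one sink whose whole demand must cross the cut. In both cases we obtain an instance of Section 2 for which every bisection consistent with the branching decisions is admissible. So Theorem 1 applies throughout the search tree, provided that the graph is connected and the data are polynomially bounded. Taking the median of independent runs decreases the error probability exponentially in the number of runs, which allows a union bound over all subproblems.

## 5 Conclusions

We have shown that, for fixed $\epsilon$, a lower bound on the bisection width of at least $1-\epsilon$ times the VarMC-bound can be computed with high probability in time $n^{2+o(1)}$. On dense graphs, the exponent was 4 in [18] and 3 with the algorithm of [6].

We have not implemented the algorithm, and the factors depending on $\epsilon$ and $\log n$ are large. Our argument leaves open whether the same running time can be reached without error probability, and whether it suffices to approximate the flow value itself.
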